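# Minimax Estimation of Bayesian Networks in Kullback-Leibler Divergence with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating a discrete Bayesian network in Kullback-Leibler divergence with probability $1-\delta$. For every graph, all alphabet sizes and all large enough sample sizes $n$, the rate is $\big(d+\ln(dM)\ln(1/\delta)\big)/n$ up to absolute constants. Here $d$ counts the parameters, and $M$ counts the ways in which a single rare event can spread through the graph. The quantity $M$ plays no role in Hellinger distance. It also separates models that look alike: a path of $m$ binary variables has rate $(m+\ln(m)\ln(1/\delta))/n$, while a path of ternary variables has rate $m\ln(1/\delta)/n$. Additive smoothing of the conditional probability tables can miss the optimal rate by a factor of order $m/\ln m$. We also find the minimax rate for an unknown graph of bounded in-degree. For trees, this settles the sample complexity in all parameters, with a polynomial-time estimator.

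## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent draws from an unknown distribution $P$ on $\mathcal X=\prod_{v=1}^m\{0,\dots,K_v-1\}$, where $K_v\ge2$. Suppose that $P$ is a Bayesian network on a directed acyclic graph $G$:
$$P(x)=\prod_{v=1}^m P(x_v\mid x_{\mathrm{pa}(v)}).$$
The table of node $v$ has $d_v=K_v\prod_{u\in\mathrm{pa}(v)}K_u$ entries, and $d=\sum_vd_v$ is within a factor $2$ of the number of free parameters. We ask for the minimax rate $r_n^*(\delta)$, the smallest bound on $\mathrm{KL}(P\|\hat P)$ that some estimator $\hat P$ guarantees with probability $1-\delta$ for every such $P$. This is the optimal excess risk under the log loss. No lower bound on the table entries is assumed, and $\hat P$ may be any distribution on $\mathcal X$.

For one variable with $K$ values, Van der Hoeven, Olkhovskaia and Van Erven (2025) proved a lower bound of order
$$\frac{K+\ln(K)\ln(1/\delta)}{n}\tag{1}$$
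and matched it up to a factor $\ln\ln K$. Independently, Mourtada (2025) showed that (1) is the exact order.

A tempting guess for networks is (1) with $d$ in place of $K$. Compton et al. (2026) show that this formula is correct for mixtures of $d$ arbitrary known densities, and we will see that it is correct for independent variables. But it is false in general. With probability $\delta$, an event of probability about $\ln(1/\delta)/n$ is missing from the sample. In a network, that single omission can hide a row in many tables at once.

Existing upper bounds do not describe this effect. The learning of networks with a known graph was studied by Dasgupta (1997) and Canonne et al. (2020), among others. Bounding each table separately, as Bhattacharyya et al. (2021) do for trees, charges $\ln(1/\delta)$ at every node. Applying the aggregation bound of Van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023) to a smoothed cover of the model gives order $\big(d\ln(dn)+\ln(n|\mathcal X|)\ln(1/\delta)\big)/n$. In both cases the coefficient of $\ln(1/\delta)$ is at least of order $m$, whatever the graph.

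**Main Results.** Call $z\in\mathcal X$ *rooted* if at most one node in its support $\{v:z_v\ne0\}$ has no parent in that support. Let $\mathcal S$ be the set of rooted vectors, which includes $0$, and let $M=|\mathcal S|$. We prove that there are absolute constants $C_1,C_2>0$ such that, for every graph and every $\delta\le1/8$,
$$C_1\,\frac{d+\ln(dM)\ln(1/\delta)}{n}\;\le\; r_n^*(\delta)\;\le\; C_2\,\frac{d+\ln(dM)\ln(1/\delta)}{n}\tag{2}$$
whenever $n\ge n_0\ln(4/\delta)$. One may take:

- $n_0=d^2$ if every $K_v\ge3$;
- $n_0=d^8$ for *binary forests*, meaning that every node is binary and has at most one parent;
- $n_0=d^{5D+11}$ in all cases, where $D$ is the largest number of ancestors of a node, counting the node itself.

For one node we have $d=M=K$, and (2) becomes (1). With a common alphabet size $K$ and $L=\ln(1/\delta)$, further examples are:

| Network on $m\ge2$ nodes | Order of $n\,r_n^*(\delta)$ |
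|---|---|
| No edges | $mK+L\ln(mK)$ |
| Path, $K=2$ | $m+L\ln m$ |
| Path, $K\ge3$ | $mK^2+Lm\ln K$ |
| Star (naive Bayes), $K=2$ | $Lm$ |
| $j$ equally long paths leaving one root, $K=2$ | $m+Lj\ln(em/j)$ |

A binary path is easy because its single bit can record that a rare event has occurred, but can record nothing else. Once it returns to its usual value, the event is forgotten. A third symbol lets the path remember the event while making a new, unpredictable choice at each node.

We also treat unknown graphs. Suppose it is only known that all alphabets have size $K$ and all in-degrees are at most $k$, where $1\le k\le m/4$. Then the minimax rate has order
$$\frac{mK^{k+1}+mk\ln(m/k)+m\ln(K)\ln(1/\delta)}{n}\tag{3}$$
as soon as $n$ exceeds the numerator. In particular, learning a tree-structured distribution to a small KL error $\varepsilon$ takes
$$\Theta\big(m\,(K^2+\ln m+\ln(K)\ln(1/\delta))/\varepsilon\big)$$
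samples, and this is attained in polynomial time.

Our estimator for (2) mixes two components. The first is a suffix average of Laplace estimators, which has the optimal error once the loss is truncated. The second has a much worse error and receives weight $d^{-4}$. It covers the outcomes on which truncation occurred, at a cost of $O(\ln(dM))$ each. The main step is a coupling which shows that, apart from negligible mass, these outcomes differ from the outcomes of a smoothed network by the sum of two rooted vectors.

**Further Related Work.** Our lower bound embeds the hard distributions of Van der Hoeven et al. (2025) and Mourtada (2025) in a network. The former paper also brought suffix averaging to this problem. The argument with forward and reverse martingales is due to Aden-Ali et al. (2023). Our coupling is in the spirit of disagreement percolation (Van den Berg and Maes, 1994).

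For unknown trees, Bhattacharyya et al. (2021) show that the Chow-Liu algorithm needs $\tilde O(mK^3/\varepsilon)$ samples, and give lower bounds for finding a good tree. Daskalakis and Pan (2021) treat binary trees in total variation, where the term $m\ln m$ already appears. Bhattacharyya et al. (2024) use exponential weights over graphs to obtain quadratic dependence on $K$, up to logarithmic factors. Summing over trees by a determinant goes back to Meilă and Jaakkola (2006).

A single conditional table is studied in arXiv:2612.31097, and autoregressive classes by Xu, Yuan and Zhan (2026). Han, Jana and Wu (2021) found a different separation between two and three states, for the expected prediction risk of a homogeneous Markov chain.

**Outline.** Section 2 contains the estimators and upper bounds, Section 3 the lower bounds, and Section 4 a short discussion. Supporting proofs are in the appendices.

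**Notation.** Nodes are numbered in topological order. A *context* $c$ of node $v$ is a configuration of its parents, and $c_v(x)$ is the context that $x$ selects. Contexts of different nodes are distinct, and $K_c=K_v$, so that $\sum_cK_c=d$. We write $\pi_c$ for the probability of $c$ under $P$, and $p_c$ for the corresponding row of the table. We let $X$ denote a fresh draw from $P$.

The squared Hellinger distance is $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Let $\Delta$ be the maximum over $u$ of $\sum_v\ln K_v$, where $v$ ranges over $u$ and its descendants. Then
$$2m\le d,\qquad \Delta\le\ln|\mathcal X|\le d,\qquad \ln d\le2\ln|\mathcal X|.$$
Throughout, $\delta\le1/8$ and $L=\ln(1/\delta)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## 2 Upper Bounds

We take $n=2s$ to be even. For $s<t\le n$, let $Q_t$ be the Laplace network computed from $Z_1,\dots,Z_{t-1}$, obtained by adding one to every count in every table.

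Let $N_{cy}$ count the observations in the full sample with context $c$ and value $y$, and let $N_c=\sum_yN_{cy}$. Put $T=L+\ln(2d)$, and note that $T\le2\sqrt d\,L$. Define
$$r_c(y)=\frac{N_{cy}+T}{N_c+K_cT},\qquad \zeta_c=\frac{K_cT}{N_c+K_cT}.$$
Let $R_0$ be the network with rows $r_c$. The measure
$$\nu(z)=\frac1m\sum_{v=1}^m\frac{\zeta_{c_v(z)}}{K_v}\prod_{u\ne v}r_{c_u(z)}(z_u)$$
satisfies $\nu\le R_0$, and describes a part of $R_0$ that is due to smoothing.

View $\mathcal X$ as the group $\prod_v\mathbb Z_{K_v}$, and let $\rho$ be the law of the sum of two independent uniform elements of $\mathcal S$. With $*$ denoting convolution, our estimator is
$$\hat P=(1-d^{-4})\,\frac1s\sum_{t=s+1}^nQ_t+d^{-4}R,\qquad\text{where}\quad R=\frac{R_0+\nu*\rho}{1+\nu(\mathcal X)}.\tag{4}$$

**Theorem 1.** *Let $P$ be any network on $G$. With probability at least $1-4\delta$, the estimator (4) satisfies*
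$$\mathrm{KL}(P\|\hat P)\le C\,\frac{d+\Lambda L}{n}$$
*in each of the following cases:*

- *(a) $\Lambda=\ln|\mathcal X|$, for any $n$;*
- *(b) $\Lambda=\Delta+\ln d$, if $n\ge d^2L$;*
- *(c) $\Lambda=\ln(dM)$, if $n\ge d^{5D+11}L$, or if the network is a binary forest and $n\ge d^8L$.*

A vector whose support consists of a node and all its descendants is rooted. If every $K_v\ge3$, then $K_v-1\ge\sqrt{K_v}$, and hence $\Delta\le2\ln M$. So (b) and (c), applied with $\delta/4$, give the upper bound in (2).

**Theorem 2.** *Let $\mathcal G$ be a finite family of graphs, each with at most $d$ table entries. There is an estimator such that, for every $n$ and every network $P$ on a graph in $\mathcal G$, with probability at least $1-3\delta$,*
$$\mathrm{KL}(P\|\hat P)\le C\,\frac{d+\ln|\mathcal G|+L\ln|\mathcal X|}{n}.$$
*If $\mathcal G$ consists of all spanning trees directed away from node $1$, then $\hat P(x)$ can be computed with polynomially many operations in $n$ and $d$.*

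For in-degree at most $k$, we have $d\le mK^{k+1}$ and $\ln|\mathcal G|\le mk\ln(em/k)$. This gives the upper bound in (3). For $k=1$, every distribution in the model factorizes along one of the trees in Theorem 2.

The proof of Theorem 1 measures the error of a network $Q$ with positive rows $q_c$ by the nonnegative function
$$\phi_Q(x)=\sum_{v=1}^m\Big[H^2(p_{c_v(x)},q_{c_v(x)})+\Big(\ln\frac{p_{c_v(x)}(x_v)}{q_{c_v(x)}(x_v)}-2\Big)_+\Big].$$
After truncation, this error has a bound that does not involve the shape of the graph.

**Lemma 3.** *For each $B\ge1$, with probability at least $1-3\delta$,*
$$\frac1s\sum_{t=s+1}^n\mathbb E_X\min\{\phi_{Q_t}(X),B\}\le\frac{80(d+BL)}{n}.$$

The next lemma removes the truncation. It is deterministic, so $R$ may depend on the same data as $Q$.

**Lemma 4.** *Let $Q$ be a positive network on $G$ and $R$ any positive distribution. Let $\eta\in(0,1)$, $B\ge\max\{1,\ln(1/\eta)\}$ and $\mu=\mathbb E_X\min\{\phi_Q(X),B\}$. Then*
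$$\mathrm{KL}\big(P\,\|\,(1-\eta)Q+\eta R\big)\le9\mu+\eta\,\mathrm{KL}(P\|R)+\mathbb E_X\Big(\ln\frac{P(X)}{R(X)}-B\Big)_+.$$
*Moreover, $H^2(P,Q)\le9\mu$ for every $B\ge1$.*

**Remark.** Taking $B=1$ shows that the suffix average has squared Hellinger error at most $C(d+L)/n$, with probability $1-3\delta$, for every graph and every $n$. The dependence on $M$ in (2) is therefore specific to the KL divergence.

It remains to control $R$. We first record what smoothing alone achieves.

**Lemma 5.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $c$ and $y$,*
$$p_c(y)\le K_c^4\,r_c(y),\qquad H^2(p_c,r_c)\le16\zeta_c,\qquad \pi_c\zeta_c\le\frac{2K_cT}{n}.\tag{5}$$
*On $\mathcal E$ we also have $\ln(P/R)\le5\ln|\mathcal X|$ and $\mathrm{KL}(P\|R)\le Cd^4L/n$. If $n\ge d^2L$, then in addition*
$$\mathbb E_X\big(\ln(P/R)-C\Delta\big)_+\le\Delta L/n.$$

For binary networks $\Delta$ can be exponentially larger than $\ln(dM)$. The convolution in (4) closes this gap.

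**Lemma 6.** *In case (c) of Theorem 1, on $\mathcal E$,*
$$\mathbb E_X\big(\ln(P/R)-C\ln(dM)\big)_+\le CL/n.$$

Lemmas 3–5 are proved in Appendix B. The remaining proofs follow here.

### 2.1 Proof of Theorem 1

Take $\eta=d^{-4}$ and $B=C\Lambda$, with $C$ large enough that $B\ge\max\{1,4\ln d\}$ and that $B$ exceeds the relevant threshold in Lemma 5 or 6. Apply Lemma 4 to each $Q_t$ and average, using convexity of the KL divergence.

By Lemma 3, the first term averages to at most $C(d+\Lambda L)/n$. By Lemma 5, the second is at most $CL/n$. The third is zero in case (a), at most $\Delta L/n$ in case (b), and at most $CL/n$ in case (c). The two events fail with total probability at most $4\delta$. ∎

### 2.2 Proof of Lemma 6

Fix a sample in $\mathcal E$.

**Step 1: a coupling.** For each context, choose a probability vector $p_c^\circ$ with
$$\min\{p_c,(1+1/m)r_c\}\le p_c^\circ\le(1+1/m)r_c.$$
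This is possible because the left side has mass at most one and the right side has mass greater than one. The resulting network satisfies $P^\circ\le eR_0$.

If $p>(1+1/m)r$, then $(\sqrt p+\sqrt r)^2\le4p\le8m(p-r)$, and therefore $p-r\le8m(\sqrt p-\sqrt r)^2$. By (5),
$$\epsilon_c:=\sum_y\big(p_c(y)-p_c^\circ(y)\big)_+\le8mH^2(p_c,r_c)\le128\,m\zeta_c.$$

Independently for all $c$, draw a pair $(Y_c,Y_c^\circ)$ with marginals $p_c$ and $p_c^\circ$ such that $\Pr(Y_c\ne Y_c^\circ)=\epsilon_c$. The *seed* $U_v$ is the collection of pairs belonging to node $v$. Define recursively
$$X_v=Y_{c_v(X)},\qquad X^\circ_v=Y^\circ_{c_v(X^\circ)}.$$
Then $X\sim P$ and $X^\circ\sim P^\circ$. The event $E=\{X\ne X^\circ\}$ occurs exactly when $X$ uses a context with $Y_c\ne Y_c^\circ$. Hence, by (5),
$$\Pr(E)\le\beta:=\sum_c\pi_c\epsilon_c\le\frac{256\,mdT}{n}\le\frac{256\,d^3L}{n}.\tag{6}$$
Steps 2 and 3 show, under the two respective conditions of case (c), that
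$$\beta':=\Pr(X-X^\circ\notin\mathcal S+\mathcal S)\le\frac{CL}{dn}.\tag{7}$$

**Step 2: arbitrary graphs.** If only the seed $U_u$ is changed, then every node other than $u$ whose value changes has a parent whose value changes. So $X$ changes by a rooted vector, and so does $X^\circ$. Also $\mathcal S=-\mathcal S$. Consequently $X-X^\circ\in\mathcal S+\mathcal S$ whenever one can leave $E$ by changing a single seed.

Let $E_u$ be the event that $E$ holds for every value of $U_u$, the other seeds being fixed. Then $E_u\subseteq E$, and $E_u$ does not depend on $U_u$. Let $\mathrm{an}(v)$ consist of $v$ and its ancestors. The event in (7) is contained in
$$\bigcup_v\Big(\{X_v\ne X_v^\circ\}\cap\bigcap_{u\in\mathrm{an}(v)}E_u\Big).$$

Fix $v$ and put $j=|\mathrm{an}(v)|$. The intersection consists of $j+1$ events, each of probability at most $\beta$. Every seed affects at most $j$ of them: a seed $U_u$ with $u\in\mathrm{an}(v)$ does not affect $E_u$, and no other seed affects $\{X_v\ne X_v^\circ\}$. Finner's inequality (Lemma 11) with all weights $1/j$ bounds the probability of the intersection by $\beta^{1+1/j}$.

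If $n\ge d^{5D+11}L$, then (6) gives $\beta\le d^{-5D}$, because $256\le d^8$. Thus $\beta'\le m\beta d^{-5}$, which proves (7).

**Step 3: binary forests.** For each node $u$, choose $y_u$ with $\Pr(X_u=y_u)\ge1/2$. Generate the subtree below $u$ from the value $y_u$, using the variables $Y_c$. Let $F_u$ be the event that this run uses a context with $Y_c\ne Y_c^\circ$.

The event $F_u$ is independent of $(X_u,X_u^\circ)$, and $F_u\cap\{X_u=y_u\}\subseteq E$. Hence $\Pr(F_u)\le2\beta$. Different trees are independent, so disagreements occur in two of them with probability at most $\beta^2$. Therefore, except with probability $3m\beta^2$, all disagreements lie in one tree, and $F_u$ fails at every $u$ with $X_u\ne X_u^\circ$. Assume that this is so.

Consider a disagreeing node $u$ with no disagreeing proper ancestor. Since $F_u$ fails, the run from $y_u$ is the same under $Y$ and $Y^\circ$. Since $u$ is binary, one of $X,X^\circ$ equals this run on the subtree of $u$. The other differs from the run by a vector rooted at $u$.

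Let $I$ be the set of all disagreeing nodes, and $I'$ the set of proper ancestors of the topmost ones. The indicators of $I'$ and of $I\cup I'$ are then both rooted, and their sum modulo $2$ is $X-X^\circ$. Thus $\beta'\le3m\beta^2$, which proves (7) when $n\ge d^8L$.

**Step 4: domination.** Splitting according to the first node of disagreement, and using independence of the seeds,
$$\Pr(X^\circ=z,\,E)\le\sum_v\epsilon_{c_v(z)}\prod_{u\ne v}p^\circ_{c_u(z)}(z_u)\le Cd^3\nu(z).$$
Every element of $\mathcal S+\mathcal S$ has $\rho$-probability at least $M^{-2}$. Let $P'(x)=\Pr(X=x,\ X-X^\circ\notin\mathcal S+\mathcal S)$, a measure of mass $\beta'$. Since $\nu(\mathcal X)\le1$, we obtain
$$P\le eR_0+Cd^3M^2\,(\nu*\rho)+P'\le VR+P',\qquad V=Cd^3M^2.$$
Wherever $P>2VR$ we have $P\le2P'$, so this set has probability at most $2\beta'$. Lemma 5 gives $\ln(P/R)\le5d$ everywhere. Hence
$$\mathbb E_X\big(\ln(P/R)-\ln(2V)\big)_+\le10\,d\beta'\le CL/n.\qquad∎$$

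### 2.3 Proof of Theorem 2

Write $Q_t^G$ for the Laplace network on $G$. Define
$$\tilde Q_t=\sum_{G\in\mathcal G}w_t(G)Q_t^G,\qquad w_t(G)\propto\prod_{s<i<t}Q_i^G(Z_i),\qquad \bar Q=\frac1s\sum_{t=s+1}^n\tilde Q_t.$$
Put
$$\lambda=\frac1{3\ln|\mathcal X|}\le\frac12,\qquad \alpha=\frac{\lambda(4d+\ln|\mathcal G|)+3L}{s},\qquad \eta=\min\{\alpha,1/2\}.$$
The estimator is $\hat P=(1-\eta)\bar Q+\eta/|\mathcal X|$.

We first bound the regret on the true graph $G$. Let $S_t$ be the log-likelihood ratio statistic of Lemma 12. When a value $y$ is added to a row with counts $(N_{y'})$ and total $N$, the maximized likelihood of that row is multiplied by
$$\frac{(N_y+1)^{N_y+1}}{N_y^{N_y}}\cdot\frac{N^N}{(N+1)^{N+1}}\le\frac{N_y+1}{N+1},$$
because $(1+1/x)^x$ is increasing. Hence
$$\ln\frac{P(Z_t)}{Q_t^G(Z_t)}\le S_{t-1}-S_t+g_t,\qquad g_t=\sum_v\ln\frac{N_{c_v(Z_t)}+K_v}{N_{c_v(Z_t)}+1},$$
where the counts in $g_t$ are taken over $Z_1,\dots,Z_{t-1}$.

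We have $0\le g_t\le\ln|\mathcal X|$. On any sample, the leave-one-out values of this function sum to
$$\sum_{c:N_c\ge1}N_c\ln\Big(1+\frac{K_c-1}{N_c}\Big)\le d.$$
Lemmas 12 and 13 therefore give $S_s\le2d+2L$ and $\sum_{t>s}g_t\le2d+L\ln|\mathcal X|$, with probability at least $1-2\delta$. Since $\prod_{t>s}\tilde Q_t(Z_t)\ge|\mathcal G|^{-1}\prod_{t>s}Q_t^G(Z_t)$,
$$\sum_{t>s}\ln\frac{P(Z_t)}{\tilde Q_t(Z_t)}\le4d+\ln|\mathcal G|+4L\ln|\mathcal X|.\tag{8}$$

Next we use an exponential moment argument of the kind in Zhang (2006). Let $\tau_t=\mathbb E_X(\tilde Q_t/P)^\lambda$. The product $\prod_{t>s}(\tilde Q_t(Z_t)/P(Z_t))^\lambda/\tau_t$ has mean one. By Markov's inequality and (8), with probability at least $1-3\delta$,
$$\sum_{t>s}(1-\tau_t)\le-\sum_{t>s}\ln\tau_t\le s\alpha.$$

Let $\ell=\ln(P/\bar Q)$ and $w=1-e^{-\lambda\ell}$. Concavity gives $\mathbb E_Xw\le\alpha$. Since $\mathbb E_Xe^{-2\lambda\ell}\le1$, also $\mathbb E_Xw^2\le2\alpha$. For $A=\{\lambda\ell>1\}$, it follows that $P(A)\le6\alpha$, and (9) gives $\lambda\,\mathbb E_X[\ell\,1_{A^c}]\le3\alpha$. Every $x\in A$ has $P(x)\le\min\{6\alpha,1\}\le6\eta$. Thus
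$$\mathrm{KL}(P\|\hat P)\le\frac{3\alpha}{\lambda}+2\eta+6\alpha\ln(6|\mathcal X|),$$
which is the claimed bound.

For trees, $Q_t^G(x)\prod_{s<i<t}Q_i^G(Z_i)$ is a factor for node $1$ times a product of edge weights. By the directed matrix-tree theorem, its sum over all trees is that factor times a determinant of order $m-1$. The same holds for the normalizer of $w_t$. ∎

## 3 Lower Bounds

The following results complete (2) and (3).

**Theorem 7.** *For every graph,*
$$r_n^*(\delta)\ge\frac{d+L\ln M}{Cn}\qquad\text{if } n\ge d+L.$$
*If $n\ge dL$, the same holds with $dM$ in place of $M$.*

**Theorem 8.** *Let all alphabets have size $K$, and let $1\le k\le m/4$. For networks on an unknown graph of in-degree at most $k$, the minimax rate is at least a constant times (3) whenever $n$ exceeds its numerator.*

We begin with a direct calculation, which shows why a new estimator was needed.

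### 3.1 Estimator-dependent Lower Bound

Take a binary path and $P=(1-a)\delta_0+a\delta_{(1,\dots,1)}$, where $\delta_z$ is the point mass at $z$, $a=L/(32n)$ and $n\ge L$. The sample consists of zeros with probability $(1-a)^n>\delta$.

On that sample, a network that adds the same positive constant to all entries of a row predicts $1/2$ after every one. By the chain rule, its error is at least $a(m-1)\ln2$. This holds however the constants are tuned. For $L\ge m$ it exceeds (2) by a factor of order $m/\ln m$.

### 3.2 Minimax Lower Bound, Part I: $\ln(dM)\ln(1/\delta)/n$

We use a variant of the weak testing argument of Van der Hoeven et al. (2025). It shows that half of the alternatives are estimated badly, which lets us use a random background distribution.

**Lemma 9.** *Let $a=L/(32n)$. Suppose that the model contains $P_0,P_1,\dots,P_J$, where $P_j$ is obtained from $P_0$ by moving mass $a$ from an outcome of probability at least $2a$ to an outcome $z_j$ of probability zero. If the $z_j$ are distinct, then $r_n^*(\delta)\ge\frac a4\ln(2J)$.*

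*Proof.* Suppose that $J\ge2$, and let $A=\{z_1,\dots,z_J\}$. For any $Q$, the chain rule gives
$$\mathrm{KL}(P_j\|Q)\ge a\ln\frac{Q(A)}{Q(z_j)},$$
with infinite divergence if $Q(z_j)=0$. Fewer than $\sqrt J$ indices have $Q(z_j)>Q(A)/\sqrt J$. So at least half of the divergences are at least $\frac a2\ln J\ge\frac a4\ln(2J)$.

If $J=1$, the triangle inequality for $H$ shows that one of $\mathrm{KL}(P_0\|Q)$ and $\mathrm{KL}(P_1\|Q)$ is at least $a/4$.

In either case, for every estimator there is a $j$ such that $F=\{\mathrm{KL}(P_j\|\hat P)\ge\frac a4\ln(2J)\}$ has $P_0^n(F)\ge1/2$. Under $P_0$, the variable $\ln(P_0/P_j)$ is nonnegative and has mean at most $2a$. The log-likelihood ratio of the sample is therefore at most $8na=L/4$ with probability at least $3/4$. It follows that $P_j^n(F)\ge\frac14\delta^{1/4}>\delta$. ∎

For rooted $z\ne0$, the distribution $(1-a)\delta_0+a\delta_z$ is a network on $G$. Indeed, let the first node $v$ of the support take the value $z_v$ with probability $a$. Let every other node $u$ of the support take the value $z_u$ if one of its parents is nonzero. In all remaining cases, use the value zero. Lemma 9 with $P_0=\delta_0$ and $J=M-1$ gives the term $L\ln(M)/n$.

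Now let $n\ge dL$, and choose $v$ with the largest $d_v$. Under $P_0$, let the parents of $v$ be independent and uniform, and let all other nodes be zero. For each context of $v$ and each $y\ne0$, move mass $a$ to the outcome with that context and $x_v=y$. Only one row changes, so this gives $J\ge d_v/2$ networks, and Lemma 9 gives the term $L\ln(d_v)/n$. Since $d\le md_v\le Md_v$, the two terms together give $L\ln(dM)/(Cn)$.

### 3.3 Minimax Lower Bound, Part II: $d/n$

**Lemma 10.** *If $n\ge d$, then $r_n^*(\delta)\ge d/(Cn)$. In the setting of Theorem 8, the minimax rate is also at least $mk\ln(m/k)/(Cn)$.*

The proof uses Fano's inequality and is given in Appendix C. Theorem 7 follows from Lemma 10 and Section 3.2.

For Theorem 8, apply Theorem 7 to a graph in which $m-k$ nodes have $k$ parents, so that $d\ge(m-k)K^{k+1}$. Apply it also to a star, for which $M\ge K^{m-1}$. Lemma 10 supplies the remaining term. ∎

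## 4 Conclusion

The two occurrences of $K$ in (1) have different meanings. In a network, the first becomes the number of parameters. The second also counts the outcomes that one rare event can produce, and this count can be exponentially larger.

The result has two limitations. First, for deep networks that contain binary nodes and are not binary forests, our general threshold $n_0$ can be exponential in the number of ancestors. Theorem 1(b) gives a polynomial threshold whenever $\Delta=O(\ln(dM))$, but we do not know whether one suffices for every graph. Second, the constants have not been optimized. Networks with hidden variables or shared tables are natural next cases.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
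- J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 1994.
- A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. STOC, 2021.
- A. Bhattacharyya, S. Gayen, P. G. John, S. Sen and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv, 2024.
- C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing Bayesian networks. *IEEE Trans. Inf. Theory*, 2020.
- S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
- S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 1997.
- C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. STOC, 2021.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
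- Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. NeurIPS, 2021.
- D. van der Hoeven, J. Olkhovskaia and T. van Erven. Nearly minimax discrete distribution estimation in Kullback-Leibler divergence with high probability. arXiv, 2025.
- D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv, 2023.
- M. Meilă and T. Jaakkola. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 2006.
- *Minimax conditional distribution estimation under Kullback–Leibler loss.* arXiv:2612.31097, 2026.
- J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv, 2025.
- Y. Xu, Y. Yuan and R. Zhan. Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

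## Appendix A. Auxiliary Results

For real $u$ and $w=1-e^{-u}$,
$$\min\{u,1\}\le w+w^2,\qquad |\min\{u,1\}|\le2|w|.\tag{9}$$
For the first inequality, $w+w^2+\ln(1-w)$ has derivative $w(1-2w)/(1-w)$, vanishes at $0$, and is positive at $1-1/e$. The second follows from concavity of $1-e^{-u}$.

**Lemma 11** (Finner, 1992). *Let $U_1,\dots,U_m$ be independent, and let $f_j\ge0$ depend only on $(U_u)_{u\in I_j}$. If $\theta_j>0$ and $\sum_{j:u\in I_j}\theta_j\le1$ for every $u$, then $\mathbb E\prod_jf_j^{\theta_j}\le\prod_j(\mathbb Ef_j)^{\theta_j}$.*

**Lemma 12.** *Let $S_t=\sum_cN_c\,\mathrm{KL}(\bar p_c\|p_c)$, where the counts and the empirical rows $\bar p_c$ are computed from $Z_1,\dots,Z_t$. Any fixed average of the variables $S_t$ is at most $2d\ln2+2L$ with probability at least $1-\delta$.*

*Proof.* For $N$ draws from a distribution $p$ on $K$ values, Agrawal (2020) shows that $\mathbb E\exp(\frac N2\mathrm{KL}(\bar p\|p))\le2^{K-1}$. Reveal the data one node at a time. Given the earlier nodes, the contexts of the next node have fixed counts and independent multinomial outcomes. Hence $\mathbb Ee^{S_t/2}\le2^d$. Now apply Jensen's and Markov's inequalities. ∎

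**Lemma 13** (following Aden-Ali et al., 2023). *Let $f(x;\cdot)\in[0,1]$ be symmetric in the sample given as its second argument. Put*
$$W_t=f(Z_t;Z_{<t}),\qquad a_t=\mathbb E[W_t\mid Z_{<t}],\qquad b_t=\frac1t\sum_{i\le t}f\big(Z_i;(Z_j)_{j\le t,\,j\ne i}\big).$$
*With sums over $s<t\le n$, each of the following holds with probability at least $1-\delta$:*
$$\sum W_t\le2\sum b_t+L,\qquad\qquad\sum a_t\le2\sum W_t+2L.$$

*Proof.* Condition on the multiset $\{Z_1,\dots,Z_t\}$ and on $Z_{>t}$. This determines $b_t$ and all $W_j,b_j$ with $j>t$, and $W_t$ has conditional mean $b_t$. Since $e^W\le1+2W$ on $[0,1]$, iterated conditioning gives $\mathbb E\exp\sum(W_t-2b_t)\le1$.

Conditioning forward in time and using $e^{-W}\le1-W/2$ gives $\mathbb E\exp\sum(a_t/2-W_t)\le1$. Apply Markov's inequality to both. ∎

## Appendix B. Additional Proofs for Section 2

**Proof of Lemma 3.** Fix a sample of size $t$. Consider a context with alphabet size $K$, count $N\ge1$, empirical row $\bar p$ and true row $p$. After deleting any one of its observations, the Laplace row $q$ satisfies $q\ge\frac{N}{N+K-1}\bar p$. Therefore
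$$H^2(p,q)\le2H^2(p,\bar p)+\frac{4K}{N},\qquad \ln\frac{p(y)}{q(y)}\le\ln\frac{p(y)}{\bar p(y)}+\frac KN.$$
Since $(\ln r-2)_+\le(\sqrt r-1)^2$, this context contributes at most $3NH^2(p,\bar p)+5K$ to the sum of the leave-one-out values of $\phi$. The whole sum is thus at most $3S_t+5d$.

Apply Lemma 13 with $f=\min\{\phi/B,1\}$. By Lemma 12, $\sum b_t\le(10d+6L)/B$ with probability at least $1-\delta$. Hence, with probability at least $1-3\delta$,
$$B\sum a_t\le4(10d+6L)+4BL\le40(d+BL).\qquad∎$$

**Proof of Lemma 4.** With $c=c_v(X)$, let $\ell_v=\ln(p_c(X_v)/q_c(X_v))$ and $h_v=H^2(p_c,q_c)$. Let $\ell=\sum_v\ell_v=\ln(P/Q)$.

Given $X_{<v}$, the variable $1-e^{-\ell_v/2}$ has mean $h_v/2$ and second moment at most $h_v$. By (9), $\min\{\ell_v,2\}$ has conditional mean at most $3h_v$ and conditional second moment at most $16h_v$. Let $\xi_v$ be its conditionally centred version. Then $\ell\le\sum_v\xi_v+3\phi_Q$.

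Since $h_v$ is determined by $X_{<v}$, the sum
$$W=\sum_v\xi_v\,1\{h_1+\dots+h_v\le B\}$$
has mean zero and second moment at most $16\mu$. Let $A=\{\phi_Q>B\}$, so that $P(A)\le\mu/B\le\mu$. Outside $A$ we have $W=\sum_v\xi_v$. By the Cauchy-Schwarz inequality,
$$\mathbb E[\ell\,1_{A^c}]\le-\mathbb E[W1_A]+3\mu\le7\mu.$$
This already gives $H^2(P,Q)=2\,\mathbb E(1-e^{-\ell/2})\le7\mu+2P(A)\le9\mu$.

Let $\ell'=\ln(P/R)$. The log-ratio of $P$ to the mixture is at most $(1-\eta)\ell+\eta\ell'$ on $A^c$, and at most $\ell'+\ln(1/\eta)$ on $A$. Its expectation is therefore at most
$$7\mu+\eta\,\mathbb E\ell'+\mathbb E\big[\big((1-\eta)\ell'+B\big)1_A\big]\le7\mu+\eta\,\mathrm{KL}(P\|R)+2BP(A)+\mathbb E(\ell'-B)_+.$$
Finally, $2BP(A)\le2\mu$. ∎

**Proof of Lemma 5.** Let $\mathcal E$ be the event that $\big|\sqrt{N_{cy}}-\sqrt{n\pi_cp_c(y)}\big|\le\sqrt T$ for all $c,y$. The binomial Chernoff bound and $H^2\le\mathrm{KL}$ show that $\mathcal E$ fails with probability at most $2de^{-T}=\delta$. If $\pi_c=0$, then $N_c=0$ almost surely and (5) is immediate. So assume $\pi_c>0$.

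On $\mathcal E$ we have $n\pi_cp_c(y)\le2(N_{cy}+T)$ and $N_c+K_cT\le2n\pi_c+3K_cT$. Summing the first inequality over $y$ gives the last claim in (5). Combining the two gives $p_c(y)/r_c(y)\le4+3K_c\le K_c^4$.

The vectors $\big(\sqrt{n\pi_cp_c(y)}\big)_y$ and $\big(\sqrt{N_{cy}+T}\big)_y$ have squared distance at most $4K_cT$. The inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u'\|$ gives the middle claim in (5). Since $R\ge R_0/2$, we also obtain $\ln(P/R)\le5\ln|\mathcal X|$.

Next let $\ell_v=\ln\big(p_{c_v(X)}(X_v)/r_{c_v(X)}(X_v)\big)$, and let $h_v=\sum_c\pi_cH^2(p_c,r_c)$, summed over the contexts of $v$. By (5), $\sum_vh_v\le32dT/n$.

Fix $\lambda\ge1$. Put $\gamma=2\lambda/\ln K_v\le3\lambda$ and $z=e^{-\ell_v/2}\ge K_v^{-2}$. Then
$$z^{-\gamma}\le1+\gamma(1-z)+4e^{4\lambda}(1-z)^2.$$
For $z<1/2$ this follows from $z^{-\gamma}\le e^{4\lambda}$. For $z\ge1/2$ it follows from Taylor's theorem, because $2\gamma(\gamma+1)2^\gamma\le24\lambda^2e^{2\lambda}\le4e^{4\lambda}$. Since $\mathbb E(1-z)=h_v/2$ and $\mathbb E(1-z)^2\le h_v$,
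$$\mathbb Ee^{\lambda\ell_v/\ln K_v}\le1+5e^{4\lambda}h_v.$$

Generate $X$ from one independent seed per node. The seed of $u$ affects $\ell_v$ only if $v$ is $u$ or a descendant of $u$. Lemma 11 with $\theta_v=\ln(K_v)/\Delta\le1$ yields
$$\ln\mathbb E\exp\Big(\frac\lambda\Delta\ln\frac P{R_0}\Big)\le160\,e^{4\lambda}\,\frac{dT}{n}.\tag{10}$$

Taking $\lambda=1$ and using Jensen's inequality gives $\mathrm{KL}(P\|R_0)\le Cd^3L/n$. The probability of context $c$ under $R_0$ is at most $2\pi_c+2H^2(P,R_0)$. Therefore
$$\nu(\mathcal X)\le\sum_c\big(2\pi_c+2H^2(P,R_0)\big)\zeta_c\le Cd^4L/n,$$
and so $\mathrm{KL}(P\|R)\le\mathrm{KL}(P\|R_0)+\nu(\mathcal X)\le Cd^4L/n$.

Finally, if $n\ge d^2L$, then $dT/n\le2(L/n)^{1/4}$. For $\lambda=1+\frac1{16}\ln(n/L)$, the right side of (10) is at most $C_0=320e^4$. Using $x_+\le e^x$,
$$\mathbb E\Big(\ln\frac P{R_0}-C_0\Delta\Big)_+\le\frac\Delta\lambda\,e^{C_0(1-\lambda)}\le\frac{\Delta L}{n}.$$
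The last claim follows because $R\ge R_0/2$ and $\Delta\ge\ln2$. ∎

## Appendix C. Additional Proofs for Section 3

**Proof of Lemma 10.** We use the following form of Fano's inequality. Draw $P$ from a prior such that $n\,\mathrm{KL}(P\|U)\le I$ for a fixed distribution $U$. Suppose that, for every fixed $Q$, the prior probability of $\mathrm{KL}(P\|Q)<r$ is at most $e^{-h}$. Then any estimator achieves an error below $r$ with probability at most $(I+\ln2)/h$. This follows by data processing, comparing the joint law with the one in which the data are drawn from $U^n$ independently of $P$. Set $\kappa=1/200$.

*Known graph.* If $d<200$, the claim follows from Section 3.2 with $\delta=1/8$. So assume $d\ge200$.

In each row of node $v$, form $\lfloor K_v/2\rfloor$ pairs of symbols. Give the two symbols of a pair the probabilities $(1\pm b_v)/K_v$, where $b_v^2=\kappa d_v/n$, using an independent fair sign for each pair. An unpaired symbol receives $1/K_v$. For uniform $U$, the chain rule gives $n\,\mathrm{KL}(P\|U)\le\kappa d$.

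By Pinsker's inequality, $P$ and $U$ differ by at most $1/4$ on every event. Hence at least half of the contexts of each node $v$ have $\pi_c\ge K_v/(2d_v)$. These contexts contain at least $d_v/6$ pairs.

Fix $Q$, which we may assume to be positive. By the chain rule and convexity,
$$\mathrm{KL}(P\|Q)\ge\sum_c\pi_cH^2(p_c,\bar q_c),\qquad \bar q_c=\mathbb E\big[Q(\cdot\mid X_{<v})\,\big|\,c_v(X)=c\big].$$
Both $\pi_c$ and $\bar q_c$ depend only on the signs of earlier nodes. Given those signs, each pair is ordered oppositely by $p_c$ and $\bar q_c$ with probability $1/2$, independently, with ties broken in a fixed way. Such a pair contributes at least $b_v^2/(2K_v)$ to $H^2(p_c,\bar q_c)$. In one of the contexts selected above, it therefore contributes at least $\kappa/(4n)$ to the sum.

Selecting $\lceil d_v/6\rceil$ of these pairs at each node gives a binomial count with at least $d/6$ fair trials. By Hoeffding's inequality, $\mathrm{KL}(P\|Q)<\kappa d/(96n)$ has prior probability at most $e^{-d/48}$. The success probability of any estimator is then at most $48(\kappa d+\ln2)/d<1/2$.

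*Unknown graph.* Let $J=\binom{\lfloor m/2\rfloor}{k}$, so that $\ln J\ge k\ln(m/k)/C$. If $J<16$, the first part already gives the claim. So assume $J\ge16$.

Let the first $\lfloor m/2\rfloor$ nodes be independent fair bits. For each of the other $m'\ge m/2$ nodes, independently choose a uniform $k$-subset $A$ of these bits. Let the node be a bit with conditional mean $(1+b\chi_A)/2$, where $\chi_A\in\{-1,1\}$ is the parity on $A$ and $b^2=\kappa\ln(J)/n\le1$. For $U$ uniform on $\{0,1\}^m$, we have $n\,\mathrm{KL}(P\|U)\le\kappa m\ln J$.

Fix $Q$, and condition on the subsets of the earlier nodes. By convexity and Pinsker's inequality, the next node contributes at least $\frac12\|b\chi_A-f\|_2^2$ to $\mathrm{KL}(P\|Q)$, for a function $f$ of the fair bits that does not depend on $A$. Distinct parities are orthonormal, so this contribution is below $b^2/4$ for at most one of the $J$ subsets.

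The probability that this happens at $3m'/4$ or more nodes is at most $2^{m'}J^{-3m'/4}\le J^{-m/4}$. Otherwise $\mathrm{KL}(P\|Q)\ge\kappa m\ln(J)/(32n)$. Fano's inequality bounds the success probability by $4\kappa+1/m<1/2$. ∎
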